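# A short proof of two-level convergence for algebraic multigrid with edge matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Kogler and Schöberl that local criteria on agglomerates guarantee two-level convergence for systems of equations. As in their work, the prolongation is unsmoothed, the system matrix is equivalent to a sum of possibly singular vertex and edge energies, and the smoother is convergent and controlled by the block diagonal. The proof consists of one Cauchy–Schwarz inequality and one sum over agglomerates. It also corrects the way the smoother enters the bound in their preprint. For compatible transfer matrices, such as those of linearized elasticity, a change of coordinates yields their criterion for pairs of vertices and sharpens it to an exact formula.

## 1 Introduction

In algebraic multigrid (AMG) methods of aggregation type, the coarse space consists of kernel vectors cut off to small groups of vertices [14]. A survey can be found in [18]. For linearized elasticity it is hard to read good groups off the entries of the system matrix, and the edge matrices of [4, 7, 8] offer a better measure of coupling. Kogler and Schöberl [6] added rotational degrees of freedom to these edge matrices. Their main theorem bounds the two-grid constant by the largest of a family of local constants, one for each agglomerate and one for each vertex left out of the coarse grid.

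Their argument has four parts. Lemma 3.1 of [6] constructs vertexwise orthonormal bases that remove the kernels of singular matrices. Lemma 5.1 imports the two-grid theory of [15] and carries it through such bases on both levels. Theorem 5.1 adds up the local estimates. Lemma 5.2 derives the criterion for pairs by two long calculations with pseudo-inverses. (All numbers refer to the 2020 preprint.)

In this paper we prove the convergence estimate without kernel bases and without quoting any two-grid theory. We lift the error to the auxiliary space and approximate it there. Only quadratic forms of the singular matrices are then needed, so their rank plays no role. For pairs, we express all vertices in one coordinate system, in which the energy is that of a graph Laplacian with matrix weights. The criterion becomes the rule for conductances in series. It remains exact when vertex matrices are present, where [6] gives an upper bound.

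The tools are classical, and the contribution is the shorter route through them. The use of Galerkin orthogonality with the Cauchy–Schwarz inequality goes back to Brandt [2] and Ruge and Stüben [13]; see [12] for a modern account. Lifting through a surjection is familiar from auxiliary space methods [16]. The sum over agglomerates is the one step that we keep from [6], and for scalar problems it is due to Napov and Notay [10]. They also gave a scalar formula for pairs [11]. The series rule for matrices is due to Anderson and Duffin [1], and the change of coordinates is a gauge transformation as in [5]. Related local-to-global estimates appear in [17] and, recently, in [9]. Both use positive definite local weights and conclude with the sharp two-grid identity (see [3]). We need neither.

**Outline.** Sections 2 and 3 fix the notation and the method, and Section 4 introduces the energy. Section 5 proves the main theorem and then treats pairs. The main theorem does not depend on Lemma 2.1, Lemma 4.1 or Theorem 4.1, which concern only pairs and coarse level energies.

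## 2 Preliminaries

Let $\mathcal V$ be a finite set of vertices, and let $A$ be a symmetric positive definite matrix with $n_i\le k$ unknowns at vertex $i$. Entries and diagonals are taken blockwise with respect to vertices, and $D$ is the diagonal of $A$. The auxiliary space is $(\mathbb R^k)^{\mathcal V}$. It is mapped onto the space of unknowns by a block diagonal matrix $R$, whose blocks $R_i\in\mathbb R^{n_i\times k}$ have full row rank.

For a scalar problem, $k=1$ and $R=I$. For elasticity in $d$ dimensions, $k=d(d+1)/2$, and on the finest level $R_i=(I_d\ \ 0)$ discards the rotation.

**Notation 2.1.** For a symmetric matrix $X\ge0$ we write $\|x\|_X^2=x^TXx$. The smallest constant in an inequality is $\infty$ if no finite nonnegative constant works. All minima below are minima of nonnegative quadratic functions and are therefore attained.

The criterion for pairs uses the following fact.

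**Lemma 2.1** (Anderson and Duffin [1]). *For symmetric $X,Y\ge0$, the matrix $H(X,Y):=X(X+Y)^\dagger Y$ is symmetric, and*
$$
\min_w\big(\|x-w\|_X^2+\|y-w\|_Y^2\big)=(x-y)^TH(X,Y)(x-y). \tag{1}
$$

*Proof.* Since $\ker(X+Y)\subseteq\ker Y$, we have $(X+Y)(X+Y)^\dagger Y=Y$. Thus $H=Y-Y(X+Y)^\dagger Y$, which is symmetric. With $z=x-y$ and $p=x-w$, we must minimize the convex function $\|p\|_X^2+\|z-p\|_Y^2$. At $p=(X+Y)^\dagger Yz$ we have $Xp=Y(z-p)=Hz$. So the gradient vanishes there, and the value is $p^THz+(z-p)^THz=z^THz$. ∎

By (1), $H(X,Y)$ is nonnegative and vanishes if $X$ or $Y$ does. Also $H(G^TXG,G^TYG)=G^TH(X,Y)G$ for invertible $G$.

## 3 Algebraic Multigrid Methods

The method is built from $k\times k$ transfer matrices. One should think of $Q^{a\to b}$ as moving coordinates from vertex $a$ to vertex $b$, and of $Q^{ab}$ as moving them halfway. In the main theorem these matrices are arbitrary.

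**Definition 3.1** (tentative prolongation). Let $\mathcal D\subseteq\mathcal V$, and let $\mathcal C=\{C_I\}$ be a partition of $\mathcal V\setminus\mathcal D$ into agglomerates, with one coarse vertex $I$ for each. Define
$$
(Pw)_i=Q^{I\to i}w_I\quad(i\in C_I),\qquad (Pw)_i=0\quad(i\in\mathcal D).
$$
The coarse space is $V_c=\operatorname{range}(RP)$.

We assume throughout that $V_c$ is not the whole space, since otherwise the two-grid method is an exact solver. The matrix $RP$ need not have full column rank.

Let $\mathbf M$ be a convergent smoother, that is, $\mathbf M+\mathbf M^T-A>0$. Pre-smoothing multiplies the error by $S=I-\mathbf M^{-1}A$. The coarse grid correction multiplies it by $\Pi$, the $A$-orthogonal projection with kernel $V_c$. Post-smoothing multiplies it by $S^*=I-\mathbf M^{-T}A$, where the star denotes the adjoint in the $A$-inner product. The two-grid preconditioner is thus given by
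$$
I-B_{TG}^{-1}A=S^*\Pi S. \tag{2}
$$
With the symmetrized smoother $\widetilde{\mathbf M}=\mathbf M^T(\mathbf M+\mathbf M^T-A)^{-1}\mathbf M$, expanding the square gives
$$
\|S^*e\|_A^2=\|e\|_A^2-\|Ae\|_{\widetilde{\mathbf M}^{-1}}^2. \tag{3}
$$

For pairs and for coarse level energies we need the rules with which [6] calculates.

**Definition 3.2** (compatibility). The transfer matrices are *compatible* if they are invertible and, for all fine or coarse vertices $a,b,c$,
$$
Q^{b\to c}Q^{a\to b}=Q^{a\to c},\qquad (Q^{ab})^2=Q^{a\to b},\qquad Q^{ba}Q^{ab}=I.
$$

**Remark 3.1.** Both model problems of [6] have compatible transfer matrices. In the scalar case they all equal $1$. For elasticity, let $x_a$ be the position of vertex $a$, and write rigid body modes as $x\mapsto t+\operatorname{skew}(x)r$, where $\operatorname{skew}(x)$ is linear in $x$. Then
$$
Q^{a\to b}=\begin{pmatrix}I&\operatorname{skew}(x_b-x_a)\\0&I\end{pmatrix},
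$$
and $Q^{ab}$ is obtained by halving the off-diagonal block.

## 4 Discrete Energy

**Definition 4.1** (auxiliary matrix [6]). Let the vertex matrices $M^i$ and the edge matrices $E^{ij}=E^{ji}$ be symmetric nonnegative $k\times k$ matrices. Put
$$
\varepsilon_{ij}(x,y)=\|Q^{ij}x-Q^{ji}y\|_{E^{ij}}^2 ,
$$
so that $\varepsilon_{ij}(x,y)=\varepsilon_{ji}(y,x)$. The symmetric auxiliary matrix $\hat A$ is defined by
$$
\|v\|_{\hat A}^2=\sum_i\|v_i\|_{M^i}^2+\sum_{\{i,j\}}\varepsilon_{ij}(v_i,v_j), \tag{4}
$$
where each unordered pair of distinct vertices is counted once. Its diagonal is $\hat D$.

The hypothesis linking this energy to the system matrix is that, for some $c_1,c_2>0$,
$$
c_1\hat A\le R^TAR\le c_2\hat A. \tag{5}
$$
It is also a hypothesis of the convergence result in [6]; see Remark 5.1. For elasticity, suitable edge matrices are taken there from [7]. Both $\hat A$ and $\hat D$ may be singular.

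Compatible transfer matrices can be removed altogether. For elasticity, this means describing all rigid body modes about one common point.

**Lemma 4.1** (common coordinates). *Let the transfer matrices be compatible. Fix a vertex $o$ and an invertible matrix $G$, and set*
$$
G_a=Q^{o\to a}G,\qquad G_{ab}=Q^{ab}G_a,\qquad W^i=G_i^TM^iG_i,\qquad W^{ij}=G_{ij}^TE^{ij}G_{ij}.
$$
*Then $G_{ab}=G_{ba}$. In the coordinates $v_a=G_au_a$, the prolongation copies $u_I$ to every vertex of $C_I$, and*
$$
\|v_i\|_{M^i}^2=\|u_i\|_{W^i}^2,\qquad \varepsilon_{ij}(v_i,v_j)=\|u_i-u_j\|_{W^{ij}}^2 .
$$

*Proof.* We have $Q^{a\to b}G_a=G_b$, which gives the claim about the prolongation. It also gives $G_{ba}=Q^{ba}(Q^{ab})^2G_a=G_{ab}$. Hence $Q^{ij}v_i-Q^{ji}v_j=G_{ij}(u_i-u_j)$. ∎

A first consequence is Theorem 4.2 of [6], which now says that coarse weights are sums of fine weights.

**Theorem 4.1** (coarse level energy). *For compatible transfer matrices, $\hat A_c=P^T\hat AP$ is the auxiliary matrix whose weights in common coordinates are*
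$$
W^{IJ}=\sum_{i\in C_I,\;j\in C_J}W^{ij},\qquad W^I=\sum_{i\in C_I}\Big(W^i+\sum_{j\in\mathcal D}W^{ij}\Big).
$$
*If (5) holds, then $c_1\hat A_c\le(RP)^TA(RP)\le c_2\hat A_c$.*

*Proof.* Write (4) in common coordinates, insert $u_i=u_I$ on $C_I$ and $u_i=0$ on $\mathcal D$, and collect terms. For the last claim, multiply (5) by $P^T$ and $P$. ∎

To recover the formulas of [6], undo the change of coordinates using $G_iG_I^{-1}=Q^{I\to i}$ and $G_{ij}G_{IJ}^{-1}=Q^{ij}Q^{I\to i}Q^{JI}$.

## 5 Coarsening

The quality of a coarsening is measured in the auxiliary space by
$$
K_{TG}=\sup_{0\ne v\perp\ker\hat A}\ \frac{\min_w\|v-Pw\|_{\hat D}^2}{\|v\|_{\hat A}^2}. \tag{6}
$$
This is the constant of [6], where the least squares minimum is written out as $v^T\hat D(I-P(P^T\hat DP)^\dagger P^T\hat D)v$. We first show that it controls the two-grid method for $A$.

**Lemma 5.1.** *Assume (5), and let $\mathbf M$ be a convergent smoother with $d_1\widetilde{\mathbf M}\le D$ for some $d_1>0$. Then*
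$$
A\le B_{TG}\le\kappa A,\qquad \kappa=\frac{c_2}{c_1d_1}K_{TG}.
$$

*Proof.* By (5), $\ker\hat A=\ker R$. Taking diagonal blocks in (5) gives $R^TDR\le c_2\hat D$.

Let $e\neq0$ be $A$-orthogonal to $V_c$, and put $r=Ae$. Write $e=Rv$ with $v\perp\ker R$, and let $w$ attain the minimum in (6). Since $r^TRPw=0$, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\|e\|_A^4=\big(r^TR(v-Pw)\big)^2
&\le\|r\|_{\widetilde{\mathbf M}^{-1}}^2\,\|R(v-Pw)\|_{\widetilde{\mathbf M}}^2
\le\frac{c_2}{d_1}\,\|r\|_{\widetilde{\mathbf M}^{-1}}^2\,\|v-Pw\|_{\hat D}^2\\
&\le\frac{c_2}{d_1}K_{TG}\,\|r\|_{\widetilde{\mathbf M}^{-1}}^2\,\|v\|_{\hat A}^2
\le\kappa\,\|r\|_{\widetilde{\mathbf M}^{-1}}^2\,\|e\|_A^2 .
\end{aligned}
$$
By (3), $\|S^*e\|_A^2\le(1-1/\kappa)\|e\|_A^2$, and so $\|S^*\Pi\|_A^2\le1-1/\kappa$. The operator (2) equals $(S^*\Pi)(S^*\Pi)^*$. It is therefore $A$-self-adjoint with spectrum in $[0,1-1/\kappa]$, which is the claim. ∎

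For an agglomerate $C$ and $\delta\in\{0,1\}$, the local energy of [6] is
$$
a_C(v)=\sum_{i\in C}\|v_i\|_{M^i}^2+\sum_{\{i,j\}\subseteq C}\varepsilon_{ij}(v_i,v_j)+\frac\delta2\sum_{l\notin C}\min_{y\in\mathbb R^k}\sum_{i\in C}\varepsilon_{il}(v_i,y). \tag{7}
$$
It depends only on the entries of $v$ in $C$. We can now state the main theorem.

**Theorem 5.1** (Kogler and Schöberl). *For $C=C_I$, let $\mu_g^\delta(C)$ be the smallest constant such that*
$$
\min_{w\in\mathbb R^k}\sum_{i\in C}\|v_i-Q^{I\to i}w\|_{\hat D_{ii}}^2\le\mu_g^\delta(C)\,a_C(v)\qquad\text{for all }v. \tag{8}
$$
*For $i\in\mathcal D$, let $\mu_{\mathcal D}(i)$ be the smallest constant such that $\hat D_{ii}\le\mu_{\mathcal D}(i)M^i$. Then*
$$
K_{TG}\le\mu:=\max\Big\{\max_{i\in\mathcal D}\mu_{\mathcal D}(i),\ \max_{C\in\mathcal C}\mu_g^\delta(C)\Big\}.
$$
*In particular, if $\mu<\infty$ and the hypotheses of Lemma 5.1 hold, then*
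$$
A\le B_{TG}\le\frac{c_2\,\mu}{c_1d_1}\,A. \tag{9}
$$

*Proof.* We may assume $\mu<\infty$. Given $v$, let each $w_I$ attain the minimum in (8). Then
$$
\|v-Pw\|_{\hat D}^2\le\mu\Big(\sum_{i\in\mathcal D}\|v_i\|_{M^i}^2+\sum_{C\in\mathcal C}a_C(v)\Big)\le\mu\,\|v\|_{\hat A}^2 .
$$
For the second inequality, put $y=v_l$ in (7). Each vertex term of (4) then occurs once, and so does each edge inside an agglomerate. Every other edge occurs at most twice, each time with weight $\delta/2\le1/2$. Finally, (9) follows from Lemma 5.1. ∎

This completes the proof of two-level convergence. The next two remarks compare the statement with that of [6].

**Remark 5.1** (the setting of [6] is covered). Lemma 5.1 of [6] takes block diagonal matrices, here called $Z$ and $Z_c$, whose columns are orthonormal bases of $(\ker\hat A)^\perp$ and $(\ker P^T\hat AP)^\perp$. It assumes
$$
c_1Z^T\hat AZ\le A\le c_2Z^T\hat AZ
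$$
and uses the prolongation $\tilde P=Z^TPZ_c$.

Set $R=Z^T$. Since $\hat A=Z(Z^T\hat AZ)Z^T$, this assumption gives (5). Since $\ker P^T\hat AP=\ker RP$, the columns of $\tilde P=RPZ_c$ form a basis of $V_c$. Hence $\tilde P^TA\tilde P$ is positive definite, and the two-grid method is the one in (2).

**Remark 5.2** (the smoother constant). The preprint [6] assumes $d_1\widetilde{\mathbf M}\le D\le d_2\widetilde{\mathbf M}$ and has the factor $d_2$ where we have $1/d_1$. It also exchanges $\mathbf M$ and $\mathbf M^T$ in the definition of $\widetilde{\mathbf M}$. Neither point affects the bound $K_{TG}\le\mu$, but both have to be corrected in the bound for $B_{TG}$.

To see this, take two vertices with $k=1$, edge weight $1$, vertex weights $2$ and $R=I$, and let
$$
A=\hat A=\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad P=\begin{pmatrix}1\\1\end{pmatrix},\qquad \mathbf M=\begin{pmatrix}4&0\\-2&2\end{pmatrix}.
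$$
Then $c_1=c_2=1$ and $K_{TG}=\mu=3/4$. The smoother is convergent, and
$$
S=\frac14\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad \widetilde{\mathbf M}=\begin{pmatrix}5&-3\\-3&5\end{pmatrix},\qquad \mathbf M(\mathbf M+\mathbf M^T-A)^{-1}\mathbf M^T=4I .
$$
Here $\|\Pi S\|_A^2=1/2$, so the best constant in the upper bound for $B_{TG}$ is $2$. With our $\widetilde{\mathbf M}$ we have $d_1=3/8$ and $d_2=3/2$. Thus (9) is attained, while the factor $d_2$ would give $9/8$. With $4I$ in place of $\widetilde{\mathbf M}$ we have $d_1=d_2=3/4$, and the two factors would give $1$ and $9/16$.

### 5.1 Coarsening criteria for matchings

Let $C=\{i,j\}$, and let $\mathcal N$ be the set of common neighbors of $i$ and $j$. Put $G_l=Q^{i\to l}Q^{ji}$, which for compatible transfer matrices gives $G_i=Q^{ji}$ and $G_j=Q^{ij}$. The criterion of [6] compares the two $k\times k$ matrices
$$
\begin{aligned}
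L&=H\big(G_i^T\hat D_{ii}G_i,\ G_j^T\hat D_{jj}G_j\big),\\
N&=E^{ij}+\frac\delta2\sum_{l\in\mathcal N}G_l^T\,H\big((Q^{li})^TE^{il}Q^{li},\ (Q^{lj})^TE^{jl}Q^{lj}\big)\,G_l .
\end{aligned}
$$
Its value $\mu_p^\delta(i,j)$ is the largest generalized eigenvalue of $L$ with respect to $N$. As $N$ may be singular, this means the smallest $\lambda$ with $L\le\lambda N$.

**Lemma 5.2.** *For compatible transfer matrices, $\mu_g^\delta(\{i,j\})$ is the smallest $\lambda$ such that*
$$
L\le\lambda\Big(N+H\big(G_i^TM^iG_i,\ G_j^TM^jG_j\big)\Big). \tag{10}
$$
*In particular $\mu_g^\delta(\{i,j\})\le\mu_p^\delta(i,j)$, with equality if $M^i=0$ or $M^j=0$.*

*Proof.* Use Lemma 4.1 with $o=i$ and $G=Q^{ji}$. Then $G_{ij}=I$, $G_{il}=Q^{li}G_l$ and $G_{jl}=Q^{lj}G_l$. By the properties of $H$ noted after Lemma 2.1,
$$
N=W^{ij}+\frac\delta2\sum_{l\notin C}H(W^{il},W^{jl}).
$$
In common coordinates, every minimum in (7) and (8) has the form (1). With $z=u_i-u_j$, inequality (8) with constant $\lambda$ therefore reads
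$$
\|z\|_L^2\le\lambda\big(\|z\|_N^2+\|u_i\|_{W^i}^2+\|u_j\|_{W^j}^2\big).
$$
For fixed $z$, the vectors $u_i$ and $u_j$ vary by a common shift. By (1), the least value of the sum of the last two terms is $\|z\|_{H(W^i,W^j)}^2$. So the inequality holds for all $u_i,u_j$ exactly when (10) does. The remaining claims follow because $H(W^i,W^j)$ is nonnegative and vanishes if either argument does. ∎

Thus $\mu_p^\delta$ may replace $\mu_g^\delta$ in Theorem 5.1 for every agglomerate of two vertices. The right side of (10) is the total conductance of the direct edge, the paths through common neighbors (with weight $\delta/2$), and a path through the ground formed by the two vertex matrices. The criterion of [6] omits this last path.

## 6 Conclusions

We have proved the two-level convergence theorem of [6], for singular as well as regular auxiliary matrices, from one Cauchy–Schwarz inequality and one sum over agglomerates. The corrected constant is attained in an example with two vertices. For compatible transfer matrices, the coarse level energy and an exact criterion for pairs follow from the rules for conductances in parallel and in series. As in [6], the equivalence (5) is a hypothesis, and the estimate concerns two levels with the tentative prolongation. It makes no claim about smoothed prolongations or the V-cycle.
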